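# A Short Proof of Consensus in Discrete-Time Polar Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ye, Anderson, Başar and Nedić studied a variant of the DeGroot model in which opinions lie in $[-1,1]$ and an individual's susceptibility is a function of her opinion. For stubborn positives and stubborn neutrals, they gave initial conditions under which consensus is reached, is exponentially fast, or falls at an extreme opinion. We give one short, self-contained proof of all three of their theorems. The assumptions are theirs: the neighbor graphs have self-arcs and are repeatedly jointly strongly connected, and the nonzero weights are bounded below by a positive constant. The proof rests on a one-line inequality that remains useful when some individuals are completely stubborn. It applies to any common Lipschitz susceptibility function with values in $[0,1]$ and exactly one zero. In particular, under the same assumptions, stubborn neutrals reach a consensus even when their initial opinions have both signs.

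## I. Introduction

Models of opinion dynamics describe what happens to the views of a group whose members repeatedly consult one another. In the DeGroot model [1], each consultation is a weighted average. On a time-varying network, such averaging produces a consensus exponentially fast, provided that individuals listen to themselves, the nonzero weights are bounded below, and the network is strongly connected over time windows of bounded length [2]–[5].

Later models let individuals resist influence. The resistance is constant in the Friedkin–Johnsen model [6], and depends on disagreement in the Hegselmann–Krause model [7]. Amelkin, Bullo and Singh [8] made it a function of the individual's own opinion. They worked in continuous time on a fixed graph, and their model was extended to signed graphs in [9]. Liu, Ye, Anderson, Başar and Nedić [10] treated the discrete-time model on time-varying graphs, and their theorems are our subject. Further susceptibility functions and mixed populations are considered in [11], [12].

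The difficulty is that a susceptibility may vanish or tend to zero, so the effective weights need not be bounded below. The analysis in [10] therefore has three parts. When the susceptibilities stay away from zero, it invokes the linear consensus theorem. A separate propagation argument decides when the limit is an extreme opinion. A Lyapunov argument addresses networks with a completely stubborn member, and this last part needs a further estimate to be complete (Remark 2). General consensus criteria are also available [13]–[15]. They assume some uniform control of contraction or of accumulated influence, which would first have to be established for this model.

In this paper, one estimate replaces all three parts. We show that each endpoint of the range of opinions moves inward at a rate controlled by the susceptibility *at that endpoint alone*. The reason is that an individual near the endpoint has nearly that susceptibility, and so is pulled away from it by distant neighbors, while an individual far from the endpoint needs no pulling. Inequality (4) below expresses this without a case distinction.

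The rest of the method is classical. The growing-set argument in Lemma 1 is the one used to prove the linear theorem [2]–[4]; see [5, Lemmas 2 and 3]. Following the distance from an extreme value through a network is also standard, e.g. [16]. The use of averaging inequalities in place of the exact dynamics is developed in [17]. Our contribution is inequality (4), together with the observation that a single pass of the classical argument then gives consensus, its rate and the conditions for extreme limits. No outside result is used in the proofs.

Section I-A fixes terminology. Section II proves the estimate and a general convergence statement. Section III reads off the three theorems of [10], and Section IV concludes.

### A. Preliminaries

We write $[n]=\{1,\dots,n\}$. A sequence of directed graphs $\mathbb N(0),\mathbb N(1),\dots$ on $[n]$ is *repeatedly jointly strongly connected* if there are positive integers $p,q$ such that, for each $k\ge0$, the union of the graphs in the block $q+kp\le t<q+(k+1)p$ is strongly connected. For such a sequence we put
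$$B=q+2p,\qquad T=(n-1)B.$$
Any $B$ consecutive times contain a whole block. Hence every nonempty proper subset of $[n]$ has an outgoing arc at one of those times.

Sequences $x_1(t),\dots,x_n(t)$ *reach a consensus at $c$* if they all converge to $c$. They do so *exponentially fast* if $|x_i(t)-c|\le C\rho^t$ for all $i$ and $t$, for some $C>0$ and $\rho\in(0,1)$.

## II. The General Model

There are $n>1$ agents, with initial opinions $x_i(0)\in[-1,1]$. The set $\mathcal N_i(t)$ of neighbors of agent $i$ at time $t$ consists of those $j$ for which $\mathbb N(t)$ has an arc from $j$ to $i$. With a common susceptibility function $f$, the update rule of [10] is
$$x_i(t+1)=\bigl(1-f(x_i(t))\bigr)\,x_i(t)+f(x_i(t))\sum_{j\in\mathcal N_i(t)}w_{ij}(t)\,x_j(t). \tag{1}$$

**Assumption 1.** The function $f:[-1,1]\to[0,1]$ is Lipschitz with constant $L$ and has exactly one zero, denoted by $z$.

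**Assumption 2.** The neighbor graphs are repeatedly jointly strongly connected. There is a $\beta>0$ such that, for all $i$ and $t$, we have $i\in\mathcal N_i(t)$, and the weights $w_{ij}(t)$, $j\in\mathcal N_i(t)$, are at least $\beta$ and sum to $1$.

Both functions studied in [10] satisfy Assumption 1, and Assumption 2 collects the hypotheses made there on the network.

Let $\mathcal I(t)=[\min_i x_i(t),\max_i x_i(t)]$, and let $d(t)$ be the length of this interval. Since (1) is a convex combination of current opinions, induction gives
$$\mathcal I(t+1)\subseteq\mathcal I(t)\subseteq[-1,1]. \tag{2}$$
The next lemma bounds the speed at which each endpoint moves inward. Define
$$\gamma(a)=\frac{\beta f(a)}{1+2L}\in[0,1].$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. If $s\ge0$ and $a$ is either endpoint of $\mathcal I(s)$, then*
$$|x_i(s+T)-a|\ \ge\ \gamma(a)^T\,d(s)\qquad\text{for all } i\in[n]. \tag{3}$$

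*Proof:* We may assume that $\gamma(a)>0$. For $t\ge s$, let $g_i(t)=|x_i(t)-a|$. Fix $i$ and $t\ge s$, and abbreviate
$$\lambda=f(x_i(t)),\qquad u=g_i(t),\qquad v=\sum_{j\in\mathcal N_i(t)}w_{ij}(t)\,g_j(t).$$
By (2), all opinions stay on the same side of $a$, so (1) gives $g_i(t+1)=(1-\lambda)u+\lambda v$. This number is at least $\lambda v$. It is also at least $\min\{u,v\}\ge uv/2$, because $u,v\in[0,2]$. Since $f(a)\le\lambda+Lu$,
$$f(a)\,v\ \le\ \lambda v+Luv\ \le\ (1+2L)\,g_i(t+1). \tag{4}$$
As $v\ge\beta g_j(t)$ for each neighbor $j$, it follows that
$$g_i(t+1)\ \ge\ \gamma(a)\,g_j(t)\qquad\text{for all } j\in\mathcal N_i(t). \tag{5}$$

Now let
$$\mathcal A(t)=\{\,i:\ g_i(t)\ge\gamma(a)^{t-s}\,d(s)\,\}.$$
The set $\mathcal A(s)$ contains an agent at the other endpoint of $\mathcal I(s)$. By (5), every agent with a neighbor in $\mathcal A(t)$ at time $t$ belongs to $\mathcal A(t+1)$. The set therefore never loses a member, because of the self-arcs. Until it equals $[n]$, it gains a member in every $B$ steps, because of the outgoing arc noted in Section I-A. Hence $\mathcal A(s+T)=[n]$, which is (3). ∎

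**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. From any $x(0)\in[-1,1]^n$, the opinions in (1) reach a consensus at some $c\in\mathcal I(0)$. Moreover:*

*(i) If $c\ne z$, the convergence is exponentially fast.*

*(ii) If $c\ne z$ and $c$ is an endpoint of $\mathcal I(0)$, then every initial opinion equals $c$.*

*(iii) If some initial opinion equals $z$, then $c=z$.*

*Proof:* By (2) and (3), for either endpoint $a$ of $\mathcal I(s)$,
$$d(s+T)\le\bigl(1-\gamma(a)^T\bigr)\,d(s). \tag{6}$$
The lower and upper endpoints are monotone and bounded, so both converge. If both tend to $z$, there is a consensus at $z$. Otherwise one of them, say $a(s)$, tends to some $c\ne z$. By continuity, there is an $s_0$ such that $\gamma(a(s))^T\ge\varepsilon:=\gamma(c)^T/2>0$ for all $s\ge s_0$. Every $\mathcal I(t)$ contains $c$, so (2) and (6) give
$$|x_i(t)-c|\le d(t)\le 2(1-\varepsilon)^{\lfloor (t-s_0)/T\rfloor}\qquad\text{for } t\ge s_0 .$$
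This proves consensus and (i).

If $c$ is an endpoint of $\mathcal I(0)$, it is also an endpoint of $\mathcal I(T)$, since $c\in\mathcal I(T)\subseteq\mathcal I(0)$. Thus $x_i(T)=c$ for some $i$, and (3) with $s=0$ and $a=c$ reads $0\ge\gamma(c)^Td(0)$. For $c\ne z$ this forces $d(0)=0$, which proves (ii).

Finally, an agent with opinion $z$ never moves, which proves (iii). ∎

**Remark 1.** If $z\notin\mathcal I(0)$, one may take $s_0=0$ and $\varepsilon=\min_{a\in\mathcal I(0)}\gamma(a)^T$. The exponential bounds in Theorems 1 and 2 below are therefore explicit, and depend on the network only through $n,\beta,p,q$. □

## III. Susceptibility Functions

Theorems 1–3 below are those of [10], with the same numbering.

### A. Stubborn Positives

Here $f(x)=\frac12(1-x)$.

*Motivation:* An agent becomes harder to persuade as her opinion approaches $1$. The example offered in [10] is a jury, with $1$ standing for acquittal.

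*Analysis:* Assumption 1 holds with $L=\frac12$ and $z=1$.

**Theorem 1.** *Consider (1) with $f(x)=\frac12(1-x)$ and $x(0)\in[-1,1]^n$, under Assumption 2.*

*(a) If every initial opinion is below $1$, a consensus is reached exponentially fast at some $c\in[-1,1)$. In this case, $c=-1$ if and only if every initial opinion is $-1$.*

*(b) If some initial opinion is $1$, a consensus is reached at $1$.*

*Proof:* Let $c\in\mathcal I(0)$ be the consensus value given by Proposition 1. In case (a), $\mathcal I(0)\subseteq[-1,1)$, so $c\ne z$ and (i) gives the rate. If $c=-1$, then $c$ is an endpoint of $\mathcal I(0)$, so all initial opinions are $-1$ by (ii). The converse holds because $c\in\mathcal I(0)$. Part (b) is (iii). ∎

**Remark 2.** For part (b), the argument in [10] shows that $1-\min_i x_i(t)$, while positive, always undergoes a further strict decrease, and concludes that it tends to zero. The proof of Theorem 3 there has the same form. Strict decrease alone does not exclude a positive limit, and the lower bound $\beta$ must be used, as the next example shows. Inequality (3) supplies the required size of the decrease. □

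**Example 1.** Take two stubborn positives on a complete graph, with $x_1(0)=1$, $x_2(0)=0$ and $w_{12}(t)=w_{21}(t)=\delta_t\in(0,1)$. Then $x_1(t)=1$ for all $t$, and $y(t)=1-x_2(t)$ satisfies
$$y(t+1)=y(t)-\tfrac12\delta_t\,y(t)^2,\qquad y(0)=1.$$

First let $\delta_t=2^{-t-1}$, so that no lower bound $\beta$ exists. (Summable weights are a familiar obstruction; cf. [14, Example 4.1].) Then $y$ decreases strictly at every step, but its total decrease is at most $\frac12\sum_t\delta_t=\frac12$.

Next let $\delta_t=\frac12$. Theorem 1 now gives $y(t)\to0$, and so $y(t+1)/y(t)=1-y(t)/4\to1$. Thus the convergence in part (b) need not be exponentially fast. □

### B. Stubborn Neutrals

Here $f(x)=x^2$.

*Motivation:* Resistance is now greatest at the opinion $0$, which [10] interprets as an established norm.

*Analysis:* Assumption 1 holds with $L=2$ and $z=0$.

**Theorem 2.** *Consider (1) with $f(x)=x^2$ and $x(0)\in[-1,1]^n$, under Assumption 2.*

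*(a) If every initial opinion is positive, a consensus is reached exponentially fast at some $c\in(0,1]$. In this case, $c=1$ if and only if every initial opinion is $1$.*

*(b) If every initial opinion is negative, a consensus is reached exponentially fast at some $c\in[-1,0)$. In this case, $c=-1$ if and only if every initial opinion is $-1$.*

*Proof:* Proposition 1 gives a consensus at some $c\in\mathcal I(0)$. This interval lies in $(0,1]$ in case (a) and in $[-1,0)$ in case (b). Hence $c\ne z$, and (i) gives the rate. If $c=\pm1$, then $c$ is an endpoint of $\mathcal I(0)$, and (ii) applies. The converses hold because $c\in\mathcal I(0)$. ∎

**Theorem 3.** *Consider (1) with $f(x)=x^2$ and $x(0)\in[-1,1]^n$, under Assumption 2. If some initial opinion is $0$, a consensus is reached at $0$.*

*Proof:* This is Proposition 1(iii). ∎

**Remark 3.** Theorems 2 and 3 omit the case in which the initial opinions have both signs and none is zero. In [10], an example shows that a consensus of either sign can then occur, and the general behavior is left open. Proposition 1 shows that, under Assumption 2, a consensus is always reached in this case. Its value lies strictly between the smallest and largest initial opinions, and the convergence is exponentially fast whenever that value is nonzero. The proposition does not determine its sign. □

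## IV. Conclusions

The three theorems of [10] follow from one bound on the inward motion of the extreme opinions. The bound is obtained by adding inequality (4) to the classical argument for linear averaging. Under Assumptions 1 and 2, it gives consensus from every initial state in $[-1,1]^n$, an exponential rate whenever the limit is not the zero of $f$, and the conditions for an extreme limit. We have not treated agents with different susceptibility functions, or determined the limit for stubborn neutrals whose initial opinions have both signs.

## References

[1] M. H. DeGroot, "Reaching a consensus," *Journal of the American Statistical Association*, vol. 69, no. 345, pp. 118–121, 1974.

[2] J. N. Tsitsiklis, *Problems in Decentralized Decision Making and Computation*, Ph.D. dissertation, MIT, 1984.

[3] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Transactions on Automatic Control*, vol. 48, no. 6, pp. 988–1001, 2003.

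[4] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *Proc. 44th IEEE Conference on Decision and Control*, 2005, pp. 2996–3000.

[5] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," arXiv:1709.08765, 2017.

[6] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, no. 3–4, 1990.

[7] R. Hegselmann and U. Krause, "Opinion dynamics and bounded confidence: models, analysis and simulation," *Journal of Artificial Societies and Social Simulation*, vol. 5, no. 3, 2002.

[8] V. Amelkin, F. Bullo, and A. K. Singh, "Polar opinion dynamics in social networks," *IEEE Transactions on Automatic Control*, vol. 62, no. 11, pp. 5650–5665, 2017.

[9] S. Zhai and W. X. Zheng, "Generalized dynamics in social networks with antagonistic interactions," arXiv:1801.08713, 2018.

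[10] J. Liu, M. Ye, B. D. O. Anderson, T. Başar, and A. Nedić, "Discrete-time polar opinion dynamics with susceptibility," arXiv:1709.07121, 2017.

[11] J. Liu, M. Ye, B. D. O. Anderson, T. Başar, and A. Nedić, "Discrete-time polar opinion dynamics with heterogeneous individuals," in *Proc. IEEE Conference on Decision and Control*, 2018. (Only the abstract was consulted.)

[12] M. Ye, J. Liu, and B. D. O. Anderson, "Opinion dynamics with state-dependent susceptibility to influence," in *Proc. International Symposium on Mathematical Theory of Networks and Systems*, 2018. (Only the abstract was consulted.)

[13] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Transactions on Automatic Control*, vol. 50, no. 2, pp. 169–182, 2005.

[14] J. Lorenz and D. A. Lorenz, "On conditions for convergence to consensus," arXiv:0803.2211, 2008.

[15] J. Paz, S. Knight, C. Ramírez, C. Rocha, and F. Valencia, "Consensus via generating sets in multi-agent opinion dynamics under changing influence, bias, and partial synchrony," arXiv:2612.29749, 2026.

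[16] Z. Meng, G. Shi, K. H. Johansson, M. Cao, and Y. Hong, "Modulus consensus over networks with antagonistic interactions and switching topologies," arXiv:1402.2766, 2014.

[17] A. V. Proskurnikov, G. Calafiore, and M. Cao, "Recurrent averaging inequalities in multi-agent control and social dynamics modeling," arXiv:1910.14465, 2019.
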